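# Linearly Many Labels Suffice for Gaussian Mixtures with Arbitrary Covariances and No Separation

Claude

*Autonomous unpublished manuscript*

**Summary.** We study how many labels are needed to fit a $p$-dimensional Gaussian mixture with unknown weights, means and class-specific covariance matrices. Without unlabeled data, the answer is of order $p^2$. We show that unlabeled data reduce it to order $p$, however poorly the classes are separated. From $N$ observations, of which $N^*$ are labeled, a localized moment demixing (LMD) algorithm estimates every component in total variation at the rate $(p/N^*)^{1/2}+(p^2/N)^{1/4}$, up to a fixed power of $\log N$ and of the inverse smallest weight. It needs no initial value and no bound on the means or covariances. It runs in time polynomial in both the dimension and the number of classes. On a decentralized network it uses two rounds of summation, whatever the allocation of data to sites. Lower bounds show that the better of LMD and the supervised estimator is minimax optimal up to the same factors, for estimation and for classification, over a wide range of sample sizes.

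**Key words:** Decentralized federated learning; Gaussian mixture model; Label complexity; Minimax rate; Semi-supervised learning.

## 1. Introduction

### 1.1 Background

In medical imaging, features are cheap and expert annotations are expensive. Li, Wu, Du and Wang (2024) therefore fit a Gaussian mixture model (GMM) to partially labeled chest X-ray images held at several sites. Their example has four classes and $p=95$ features, so each class has 4,560 covariance parameters. About 3,000 images are labeled in total. The number of labels is thus well above $p$, but below the number of parameters of a single class.

Li et al. (2024) show that labels help a network Expectation–Maximization (EM) algorithm when the classes are poorly separated. A labeled fraction $N^*/N$ multiplies the local contraction factor by $1-N^*/N$. This result assumes a good initial value, and the gain disappears as the labeled fraction tends to zero. It leaves open the question that determines the cost of such a study: how many labels are needed?

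Two simple strategies are available. The first ignores the unlabeled data, and needs order $p^2$ labels. The second fits the mixture without labels and uses labels only to name the components. Without separation, its sample size is a power of the inverse accuracy whose exponent grows with the number of classes. We show that a joint use of the two samples avoids both costs.

### 1.2 Related Work

The value of unlabeled data in discriminant analysis is a classical subject (O'Neill, 1978; Castelli and Cover, 1996). Shahshahani and Landgrebe (1994) proposed them as a remedy for the shortage of labels in high-dimensional Gaussian classification. Sharp finite-sample theory has concentrated on classes with a common covariance (Wang et al., 2023; Azar and Nadler, 2024). For two symmetric spherical classes, Ţifrea et al. (2023) proved that no semi-supervised method has a better rate than both simple strategies. Sula and Zheng (2022) studied the effect of labels on the convergence of population EM.

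Without labels, the mixture density can be learned from about $Kp^2$ observations in exponential time, where $K$ is the number of classes (Ashtiani et al., 2020). The components can be learned in polynomial time for fixed $K$, with exponents that grow with $K$ (Belkin and Sinha, 2010; Moitra and Valiant, 2010; Bakshi et al., 2022). Both statistical and computational obstacles cause this growth (Moitra and Valiant, 2010; Diakonikolas, Kane and Stewart, 2017). Recent unsupervised results include a new density-fitting algorithm (arXiv:2612.38154) and separation-dependent rates (arXiv:2612.46005).

One could also treat the other classes as contamination and use labels to choose from a list of candidates (Charikar, Steinhardt and Valiant, 2017). For covariances, the fully polynomial algorithm of Diakonikolas et al. (2023) gives a relative Frobenius error that is polynomial in the inverse weight. That error does not vanish with the sample size. We know of no earlier guarantee for the general model with $o(p^2)$ labels, no separation, and exponents independent of $K$.

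Our construction borrows several ideas:

- Finding a span of means by principal components is due to Vempala and Wang (2004). Kong et al. (2020) use abundant weak data to find a subspace and scarce strong data to work inside it.
- Gaussian reweighting appears in Brubaker and Vempala (2008).
- Ge, Huang and Kakade (2015) separate the terms of Gaussian moment formulas when the parameters are randomly perturbed.
- Our basis exchange is that of Awerbuch and Kleinberg (2008). Our convex program is in the spirit of Chandrasekaran et al. (2011), and its analysis uses a singular value inequality as in Oymak et al. (2011).
- One lower bound adapts the quadrature constructions of Diakonikolas et al. (2017) and Wu and Yang (2020).

### 1.3 Our Contributions

The first contribution is the LMD algorithm and its error bound (Theorem 1). For fixed weights and up to logarithms, $p$ labels among $p^2$ observations suffice to learn every component. Order $p^2$ observations would be necessary even if all of them were labeled. The main observation is that the within-class covariance of the quadratic features $XX^\top$, although it has order $p^4$ entries, can be estimated in operator norm from order $p$ labels. Once it is removed, the unlabeled data reveal the span of the class second-moment matrices.

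The second contribution is a matching lower bound (Theorem 2 and Corollary 1). It determines the minimax rate, which has three regimes. It also shows that the negative conclusion of Ţifrea et al. (2023) does not extend to general Gaussian mixtures: here a semi-supervised method beats both simple strategies by a power of $p$.

Section 2 introduces the model and a naïve estimator. Section 3 develops LMD and states the results, and Section 4 discusses their limits. The Appendix contains the proofs.

## 2. A Naïve Moment Estimator

### 2.1 GMM under Partial Labeling

Let $(X_i,Y_i)$, $1\le i\le N$, be independent and identically distributed, with $\Pr(Y_i=k)=\alpha_k$ for $1\le k\le K$. Given $Y_i=k$, the feature $X_i\in\mathbb R^p$ has the $N(\mu_k,\Sigma_k)$ density $\phi_k$. All features are observed. Labels are observed on a fixed index set $\mathcal S^*$ of size $N^*\ge1$. The number $K$ is known, and $N\ge 8$.

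Write $\theta$ for the collection of parameters. Let $\Theta(\alpha_0)$ be the set of all such mixtures with positive definite covariances and $\min_k\alpha_k\ge\alpha_0$. In particular, $K\le1/\alpha_0$. No other condition is imposed, and components may even coincide.

The observations are stored at the sites of a strongly connected network. The allocation may depend on the data in any way, for example through sorting by class. A *network sum* adds arrays computed at the sites and returns the total to every site. It can be carried out exactly along spanning trees.

We measure estimation error by
$$d(\hat\theta,\theta)=\sum_{k=1}^K\int|\hat\alpha_k\hat\phi_k-\alpha_k\phi_k|.$$
The excess misclassification risk of a classifier $g$ is
$$\mathrm{Ex}_\theta(g)=\int\Big\{\max_k\alpha_k\phi_k(x)-\alpha_{g(x)}\phi_{g(x)}(x)\Big\}\,dx.$$
The plug-in rule $\hat g=\arg\max_k\hat\alpha_k\hat\phi_k$ satisfies $\mathrm{Ex}_\theta(\hat g)\le d(\hat\theta,\theta)$.

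For matrices and linear operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The Ky Fan norm $\|\cdot\|_{(r)}$ is the sum of the $r$ largest singular values, padded with zeros if necessary. Symmetric matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, and $TT^*$ denotes the operator $Q\mapsto\langle T,Q\rangle T$.

### 2.2 A Naïve Estimator

Put $T=XX^\top$ and $B_j=\Sigma_j+\mu_j\mu_j^\top$. The Gaussian fourth-moment formula gives the covariance operator of $T$ in class $j$:
$$\mathcal C_j(Q)=2B_jQB_j-2(\mu_j^\top Q\mu_j)\,\mu_j\mu_j^\top. \tag{1}$$
Moreover,
$$\mathbb E(TT^*)=\sum_j\alpha_jB_jB_j^*+\sum_j\alpha_j\mathcal C_j.$$
The left side can be estimated without labels. The first sum has rank at most $K$. By (1), the second sum is determined in operator norm by operator-norm estimates of the $B_j$ and $\mu_j$, which require only order $p$ labels.

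This suggests subtracting a plug-in estimate of the second sum and taking the $K$ leading eigenvectors. Each labeled second-moment matrix is then projected onto their span.

The proposal has two defects. First, a class with a very large covariance can overwhelm the signal of another class. Second, the plug-in error is of order $(p/N^*)^{1/2}$, while a small difference between classes enters the low-rank term quadratically. This leads only to the rate $(p/N^*)^{1/4}$.

## 3. A Localized Moment Demixing Algorithm

### 3.1 The LMD Algorithm

We repair the first defect by thinning the sample, so that classes much more dispersed than the target either disappear or shrink. We repair the second by letting the unlabeled data fit the first-order plug-in error. That fit must not absorb the low-rank signal, and we ensure this by first removing a few directions.

If $N^*>N/2$, ignore labels until $N^*=\lfloor N/2\rfloor$. Let $\hat\alpha_j$ be the label frequencies. Split $\mathcal S^*$ in advance into three nearly equal parts $\mathcal S_1^*,\mathcal S_2^*,\mathcal S_3^*$, and set
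$$\ell=\lceil6\log N\rceil+1,\qquad s=K\ell,\qquad r=864K^4.$$
The following steps are run for each target class $k$.

**Step 1 (Localization).** Apply to all features the affine map that gives class $k$ sample mean $0$ and sample second moment $I$ in $\mathcal S_1^*$. For each class $j$, take the $\min(\ell,p)$ leading eigenvectors of its average of $XX^\top$ in $\mathcal S_1^*$. Let $\Pi$ be the orthogonal projector onto the span of all these vectors.

Retain each observation outside $\mathcal S_1^*$ independently with probability $\exp\{-\|\Pi X_i\|^2/(2s)\}$. Retained observations of class $j$ follow $N(\mu_j',\Sigma_j')$, where
$$(\Sigma_j')^{-1}=\Sigma_j^{-1}+\Pi/s,\qquad(\Sigma_j')^{-1}\mu_j'=\Sigma_j^{-1}\mu_j. \tag{2}$$
Write $B_j'=\Sigma_j'+\mu_j'\mu_j'^\top$.

**Step 2 (Flattening).** Let $\tilde\mu_j$ and $A_j$ be the averages of $X$ and $XX^\top$ over the retained class-$j$ observations in $\mathcal S_2^*$. Set both to zero if there are fewer than $p$ such observations. For an orthogonal projector $P$ and $c\in\mathbb R^K$, define
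$$A_P(c)=\sum_jc_jPA_jP,\qquad\nu_P(c)=r^{-1}\|A_P(c)\|_{(r)}+N^{-2}\|c\|_1.$$
Start with the projector $P$ onto the orthogonal complement of the $\tilde\mu_j$, and with the basis $e_1/N,\dots,e_K/N$ of $\mathbb R^K$. Then repeat the following.

1. For each $i$, maximize the $i$th coordinate in the current basis over $\{c:\nu_P(c)\le1\}$, to additive accuracy 1.
2. If all values found are below 2, stop.
3. Otherwise take a point $c$ found whose $i$th coordinate is at least 2, and replace the $i$th basis vector by $c$. Remove from the range of $P$ the eigenvectors of $A_P(c)$ whose eigenvalues exceed 1 in absolute value.

**Step 3 (Demixing).** Work on the space of symmetric matrices $Q$ with $Q=PQP$. For an unlabeled observation, let $T_i=PX_iX_i^\top P$ if it is retained, and $T_i=0$ otherwise. Let $\hat{\mathcal T}$ be the average of $T_iT_i^*$ over the unlabeled observations. For a tuple $E=(E_1,\dots,E_K)$ of matrices in this space, define
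$$\mathcal L_E(Q)=\sum_j\{(PA_jP)QE_j+E_jQ(PA_jP)\}.$$
Find a solution $\hat E$, to additive accuracy $1/N$, of the convex program
$$\min\big\{\|\hat{\mathcal T}-\mathcal L_E\|_{(r)}:\ \max_j\|E_j\|\le N\big\}. \tag{3}$$
Let $\mathcal V$ be the span of the $K$ leading eigenvectors of $\hat{\mathcal T}-\mathcal L_{\hat E}$, or the whole space if its dimension is below $K$.

**Step 4 (Projection).** Let $\check\mu$ and $\check B$ be the averages of $X$ and $XX^\top$ over the retained class-$k$ observations in $\mathcal S_3^*$. Let $\hat B$ be the orthogonal projection of $\check B$ onto
$$\mathcal H=\mathcal V\oplus\{Q=Q^\top:PQP=0\}.$$
Estimate $(\mu_k',\Sigma_k')$ by $(\check\mu,\hat B-\check\mu\check\mu^\top)$. Solve (2) for $(\hat\mu_k,\hat\Sigma_k)$ and return to the original coordinates.

If a required quantity is undefined, if some $\|A_j\|>N$, or if $\hat\Sigma_k$ is not positive definite, return $N(0,I)$ for class $k$.

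Two network sums suffice for all targets together. The first collects the label counts and the class moments of $\mathcal S_1^*$. The second collects the retained class moments of $\mathcal S_2^*$ and $\mathcal S_3^*$, and the fourth moments of the retained unlabeled data. Every site can then finish on its own. The output does not depend on the allocation of data to sites, so heterogeneity causes no bias.

### 3.2 Theoretical Properties of LMD

**Theorem 1.** *There is an absolute constant $C$ such that, for all $p,N^*,N,\alpha_0$ and every $\theta\in\Theta(\alpha_0)$, the LMD estimator satisfies*
$$\mathbb E\,d(\hat\theta,\theta)\le\Big(\frac{\log N}{\alpha_0}\Big)^{C}\Big\{\Big(\frac p{N^*}\Big)^{1/2}+\Big(\frac{p^2}N\Big)^{1/4}\Big\}. \tag{4}$$
*The same bound holds for $\mathbb E\max_k\int|\hat\phi_k-\phi_k|$ and for the expected excess risk of the plug-in classifier. In real arithmetic, the running time is polynomial in $N$, $p$ and $K$.*

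The bound has two parts. The first is the error of estimating a mean vector from the labeled sample. Measured in labels, unrestricted covariance matrices therefore cost no more than means do, up to the leading factor. The second part depends only on the total sample size. It is the price of finding weak covariance differences without labels.

For fixed weights, LMD is consistent once $N^*/p$ and $N/p^2$ exceed a fixed power of $\log N$. The labeled fraction can then be of order $1/p$. The algorithm does not need to know $\alpha_0$.

### 3.3 Minimax Optimality

We next show that both parts of (4) are needed. The lower bounds allow full access to the pooled sample and unlimited computation. They therefore apply to any network method when the data are allocated to sites at random.

**Theorem 2.** *There are absolute constants $c>0$ and $p_0$ such that, for $p\ge p_0$, every data-dependent classifier $\hat g$ satisfies the following.*

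*(i) If $\alpha_0\le1/2$, then*
$$\sup_{\Theta(\alpha_0)}\mathbb E\,\mathrm{Ex}_\theta(\hat g)\ge c\min\Big\{1,\ \frac p{\sqrt{N^*}},\ \Big(\frac{p^2}N\Big)^{1/4}\Big\}.$$

*(ii) If $t\ge2$ is even and $\alpha_0\le8^{-t}/2$, then*
$$\sup_{\Theta(\alpha_0)}\mathbb E\,\mathrm{Ex}_\theta(\hat g)\ge\frac c{t^2}\min\Big\{1,\ \Big(\frac p{N^*}\Big)^{1/2},\ \Big(\frac pN\Big)^{1/(4t)}\Big\}.$$

*(iii) Suppose the labels are used only to select $\hat g$ among at most $e^{cp}$ candidates computed from the features. Then (ii) holds with the term $(p/N^*)^{1/2}$ deleted.*

Part (i) uses two classes, and parts (ii) and (iii) use $2t-2$ classes. Part (iii) covers methods that fit the mixture first and then choose a permutation of its components, provided $\log K!\le cp$.

**Corollary 1.** *Let $p\ge p_0$, let $t$ and $\alpha_0$ be as in Theorem 2(ii), and assume $N\le p\,(N^*/p)^{2t}$. Define*
$$R=\min\Big\{1,\ \frac p{\sqrt{N^*}},\ \Big(\frac p{N^*}\Big)^{1/2}+\Big(\frac{p^2}N\Big)^{1/4}\Big\}.$$
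*Under either loss, the minimax risk over $\Theta(\alpha_0)$ lies between $c\,t^{-2}R$ and $(\log N/\alpha_0)^CR$, for absolute constants $c,C>0$.*

The condition on $N$ covers every scaling $N^*=p^a$, $N=p^b$ with $1<a\le b$, once $\alpha_0$ is a sufficiently small constant. As long as $R<1$, there are three regimes.

| Number of labels | Minimax rate | Attained by |
|---|---|---|
| $N^*\le\sqrt N$ | $(p/N^*)^{1/2}$ | LMD |
| $\sqrt N\le N^*\le p\sqrt N$ | $(p^2/N)^{1/4}$ | LMD |
| $N^*\ge p\sqrt N$ | $p/\sqrt{N^*}$ | supervised estimator |

In the middle regime, multiplying the number of labels by as much as $p$ leaves the worst-case rate unchanged.

For a comparison with the two simple strategies, take $N^*=p^{3/2}$ and $N=p^3$. LMD has error $p^{-1/4}$ up to logarithms. Every supervised method is inconsistent in the worst case, by Theorem 2(i) with $N=N^*$. Every method that fits first and names afterwards has error at least of order $p^{-1/(2t)}$, by Theorem 2(iii). This is polynomially worse than LMD for $t\ge4$.

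## 4. Concluding Remarks

Several questions remain. First, we have not optimized the factor $(\log N/\alpha_0)^C$, and the exact dependence on $K$ is unknown. The tuning constants were chosen for the proof, and LMD has not been studied numerically. Its second network sum has order $Kp^4$ entries, so a lighter implementation would be useful. Second, Corollary 1 does not cover unlabeled samples larger than $p(N^*/p)^{2t}$, where high-order moments can become informative. Third, identity (1) relies on Gaussian components. It would be valuable to know which other models allow unlabeled data to save a factor of $p$ in labels.

## Appendix A. Proof of Theorem 1

### A.1 Conventions

Put $L=\log N$, $\eta=(p/N^*)^{1/2}$ and $\xi=p/\sqrt N$. Write $a\lesssim b$ if $a\le(L/\alpha_0)^Cb$ for an absolute constant $C$. Since $d\le2$, we may assume
$$\eta+\xi^{1/2}\le(L/\alpha_0)^{-C_0} \tag{5}$$
for a large absolute constant $C_0$. The constants in $\lesssim$ do not depend on $C_0$. By (5), each quantity shown below to be $\lesssim1$ is at most $N$.

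Fix the target $k$. "With high probability" means outside an event of probability $O(KN^{-2})$. We use Chernoff's bound for counts and three standard facts.

**(F1)** For $n$ independent copies of a Gaussian vector in $\mathbb R^p$, with probability $1-O(N^{-2})$, every affine function $a$ satisfies
$$|\hat{\mathbb E}a^2-\mathbb Ea^2|\le C\Big\{\sqrt{(p+L)/n}+(p+L)/n\Big\}\mathbb Ea^2,$$
where $\hat{\mathbb E}$ is the sample average (Vershynin, 2012, Theorem 5.39). By polarization, this also controls the sample mean.

**(F2)** A nonnegative polynomial of degree at most four in Gaussian variables exceeds $CL^2$ times its mean with probability at most $N^{-8}$. Its root mean square is at most $C$ times its mean (Janson, 1997, Chapters 5 and 6).

**(F3)** Let $Z_1,\dots,Z_n$ be independent and identically distributed in a space of dimension at most $N$, with norm at most $\rho$ and second-moment operator $\mathcal W$. With probability $1-O(N^{-2})$, their empirical second-moment operator is within $C\{(\|\mathcal W\|\rho^2L/n)^{1/2}+\rho^2L/n\}$ of $\mathcal W$ (Vershynin, 2012, Theorem 5.44).

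### A.2 Localization

Use the coordinates of Step 1, and let $\beta_j$ be the retention probability of class $j$.

**Lemma 1.** *With high probability over $\mathcal S_1^*$:*

*(a) $\Sigma_k\succeq I/2$, $B_k\preceq2I$, $\Sigma_k'\succeq I/3$ and $\beta_k\ge e^{-1}$;*

*(b) every class $j$ satisfies $\beta_j\le N^{-3}$ or $\|B_j'\|\le CsL$.*

*Proof.* By (5) and (F1), we have $\frac12\mathbb E_ja^2\le\hat{\mathbb E}_ja^2\le2\mathbb E_ja^2$ for every class $j$ and every affine $a$. This statement is invariant under affine changes of coordinates. For class $k$ it gives $B_k\preceq2I$. For unit $u$, it also gives
$$u^\top\Sigma_ku=\min_b\mathbb E_k(u^\top X-b)^2\ge1/2.$$
Then (2) gives $\Sigma_k'\succeq I/3$. Since $\Pi$ has rank at most $s$, Jensen's inequality gives $\beta_k\ge e^{-1}$.

For (b), suppose $\beta_j>N^{-3}$, and write $\mathbb E_j'$ for expectation under the retained law. We have $\mathbb E_j'\exp\{\|\Pi X\|^2/(2s)\}=1/\beta_j$, so $\mathbb E_j'\|\Pi X\|^2\le6sL$. If $p\le\ell$, then $\Pi=I$ and we are done.

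Otherwise, let $\lambda$ be the $\ell$th largest eigenvalue of the sample second moment of class $j$. The span of its $\ell$ leading eigenvectors contains an $(\ell-1)$-dimensional subspace orthogonal to $\mu_j$. The projection of $X$ on this subspace is centered, with covariance at least $\lambda/2$ times the identity. Hence
$$\beta_j\le\{1+\lambda/(2s)\}^{-(\ell-1)/2},$$
which forces $\lambda\le4s$.

Thus every unit $u$ with $\Pi u=0$ has $\mathbb E_j(u^\top X)^2\le8s$, and so $\mathbb E_j\exp\{(u^\top X)^2/(32s)\}\le3$. The retained law has density at most $N^3$ with respect to the original law. Jensen's inequality gives $\mathbb E_j'(u^\top X)^2\le32s\log(3N^3)$. Together with the bound on $\Pi X$, this proves (b). $\square$

Condition on $\mathcal S_1^*$ and on this event. With probability at least $1-N^{-2}$, no observation from a class with $\beta_j\le N^{-3}$ is retained. We may therefore analyze the procedure that discards these classes outright. For them $A_j=0$, and we omit them from all sums. For the other classes put $w_j=\alpha_j\beta_j$. Then $\|B_j'\|\lesssim1$ and $w_k\ge\alpha_0/e$.

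With high probability, the estimates of Step 2 satisfy
$$\|A_j\|\lesssim1,\qquad w_j\big(\|\tilde\mu_j-\mu_j'\|^2+\|A_j-B_j'\|^2\big)\lesssim\eta^2. \tag{6}$$
Indeed, let $n_j$ be the retained count of class $j$ in $\mathcal S_2^*$. Chernoff's bound gives $w_j\lesssim\max(n_j,1)/N^*$. If $n_j<p$, then $w_j\lesssim\eta^2$ and both estimates are zero. If $n_j\ge p$, then (F1) shows that the squared errors are $\lesssim p/n_j$.

### A.3 Flattening

**Lemma 2.** *If $\max_j\|A_j\|\le N$, Step 2 stops after at most $3K\log_2N$ exchanges. The final projector satisfies $\operatorname{rank}(I-P)\le K+3Kr\log_2N$ and*
$$\|A_P(c)\|\le3K\,\nu_P(c)\qquad\text{for all }c\in\mathbb R^K. \tag{7}$$

*Proof.* Every current basis vector $c$ satisfies $\|c\|_1\le N^2$ and $\|A_P(c)\|\le1$. This holds initially. It holds for a new basis vector after its large eigenvectors are removed, and it persists when $P$ shrinks.

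The absolute determinant of the basis starts at $N^{-K}$, at least doubles at each exchange, and never exceeds $N^{2K}$. This bounds the number of exchanges. Each exchange removes fewer than $r$ directions, because $\|A_P(c)\|_{(r)}\le r$.

At termination, every $c$ with $\nu_P(c)\le1$ has all coordinates in $[-3,3]$. The triangle inequality gives (7). $\square$

The next lemma shows that no operator $\mathcal L_E$ of appreciable size is close to having rank $K$. The matrices $E_j$ are arbitrary, apart from a crude norm bound.

**Lemma 3.** *Assume (7) and $\max_j\|E_j\|\le2N$. Then $\mathcal D=\mathcal L_E$ satisfies*
$$\|\mathcal D\|\le\frac1{4K}\|\mathcal D\|_{(r)}+\frac{288K^4}N.$$

*Proof.* Work on the range of $P$, write $A_j$ for $PA_jP$, and put $\kappa=3K$. On symmetric matrices define the symmetric bilinear form
$$\tau(Z_1,Z_2)=\sum_j\{\langle A_j,Z_1\rangle\langle E_j,Z_2\rangle+\langle E_j,Z_1\rangle\langle A_j,Z_2\rangle\}.$$
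Let $\gamma$ be the supremum of $|\tau(Z_1,Z_2)|$ over $\|Z_1\|_*,\|Z_2\|_*\le1$.

*First, we bound $\|\mathcal D\|$ by $\gamma$.* By Auerbach's lemma and the Hahn–Banach theorem, the span of the $A_j$ and $E_j$ has a basis of at most $2K$ matrices $G_i$ with $\|G_i\|=1$, together with biorthogonal symmetric matrices $G_i^\circ$ with $\|G_i^\circ\|_*=1$. Therefore
$$\tilde{\mathcal D}:=\sum_j(A_j\otimes E_j+E_j\otimes A_j)=\sum_iG_i\otimes H_i,$$
where $\langle H_i,\cdot\rangle=\tau(G_i^\circ,\cdot)$ and hence $\|H_i\|\le\gamma$.

Let $F$ exchange the two tensor factors. It commutes with $\tilde{\mathcal D}$. Extended by zero on antisymmetric matrices, $\mathcal D$ equals $\tilde{\mathcal D}(I+F)/2$. Thus
$$\|\mathcal D\|\le2K\gamma. \tag{8}$$

*Second, we bound $\tau$ when one argument is spread out.* Call a symmetric matrix $Z$ *flat* if $\|Z\|\le\kappa/r$ and $\|Z\|_*\le\kappa$. The identity $\operatorname{tr}\{(U\otimes V)F\}=\operatorname{tr}(UV)$ gives
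$$\tau(Z_1,Z_2)=2\operatorname{tr}\{(Z_1\otimes Z_2)\mathcal D\}-\sum_i\operatorname{tr}(Z_1G_iZ_2H_i).$$
Suppose $Z_1$ is flat and $\|Z_2\|_*\le\kappa$. The dual of the Ky Fan norm is $\max(\|\cdot\|,\|\cdot\|_*/r)$, and it is at most $\kappa^2/r$ at $Z_1\otimes Z_2$. Each trace in the last sum is at most $\|Z_1\|\|Z_2\|_*\gamma$ in absolute value. Hence
$$|\tau(Z_1,Z_2)|\le\frac{2\kappa^2}r\big(\|\mathcal D\|_{(r)}+K\gamma\big). \tag{9}$$

*Third, we replace arbitrary arguments by flat ones.* Let $\|Z\|_*\le1$. By (7),
$$|\langle Z,A_P(c)\rangle|\le(\kappa/r)\|A_P(c)\|_{(r)}+\kappa N^{-2}\|c\|_1.$$
Apply the Hahn–Banach theorem to this functional on the subspace of pairs $(A_P(c),c)$. It yields a flat $Z'$ with $|\langle Z-Z',A_j\rangle|\le\kappa N^{-2}$ for every $j$.

Do this for two matrices $Z_1,Z_2$ in the nuclear unit ball. Then
$$|\tau(Z_1-Z_1',Z_2-Z_2')|\le2K\cdot\kappa N^{-2}\cdot2N(1+\kappa)\le72K^3/N.$$
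Now write
$$\tau(Z_1,Z_2)=\tau(Z_1-Z_1',Z_2-Z_2')+\tau(Z_1',Z_2)+\tau(Z_1,Z_2')-\tau(Z_1',Z_2'),$$
and apply (9) to the last three terms. Since $6\kappa^2/r=1/(16K^2)$,
$$\gamma\le\frac{\|\mathcal D\|_{(r)}+K\gamma}{16K^2}+\frac{72K^3}N.$$
It follows that $\gamma\le\|\mathcal D\|_{(r)}/(8K^2)+144K^3/N$. The lemma follows from (8). $\square$

### A.4 Demixing

Condition also on $\mathcal S_2^*$ and on (6). Let $\hat w_j$ be the fraction of unlabeled observations that belong to class $j$ and are retained. Let $\bar T_j$ be the average of their $T_i$, omitting empty classes. These quantities are not observed. Define
$$\mathcal B=\sum_j\hat w_j\bar T_j\bar T_j^*,$$
which is positive semidefinite and has rank at most $K$.

**Lemma 4.** *With high probability, $\hat w_k\ge\alpha_0/6$, $\|\bar T_k-PB_k'P\|_F\lesssim\xi$, and*
$$\hat{\mathcal T}=\mathcal B+\mathcal L_{E^\circ}+\mathcal N,\qquad\|\mathcal N\|\lesssim\eta^2+\xi,$$
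*for some $E^\circ$ that is feasible in (3).*

*Proof.* The first claim follows from Chernoff's bound. Put $Z_i=T_i-PB_{Y_i}'P$ for a retained observation, and $Z_i=0$ otherwise. Put $\bar Z_j=\bar T_j-PB_j'P$. The analysis of variance identity is
$$\hat{\mathcal T}=\mathcal B+\frac1{N-N^*}\sum_iZ_iZ_i^*-\sum_j\hat w_j\bar Z_j\bar Z_j^*.$$

Let $\mathcal C_j'$ be the operator (1) with $PB_j'P$ and $P\mu_j'$ in place of $B_j$ and $\mu_j$. Then $\|\mathcal C_j'\|\lesssim1$ and $\operatorname{tr}\mathcal C_j'\lesssim p^2$. Given the labels and retention indicators, $\hat w_j\|\bar Z_j\|_F^2$ has mean $\operatorname{tr}\mathcal C_j'/(N-N^*)$. By (F2) it is $\lesssim\xi^2$ with high probability. This proves the second claim and bounds the last sum.

The $Z_i$ are independent and identically distributed, with second-moment operator $\mathcal W=\sum_jw_j\mathcal C_j'$. By (F2) there is $\rho\lesssim p$ with $\Pr(\|Z_i\|_F>\rho)\le N^{-8}$. With high probability, truncation at $\rho$ changes no $Z_i$. By the Cauchy–Schwarz inequality, it changes $\mathcal W$ by $\lesssim p^2N^{-4}$. Thus (F3) shows that the middle term is within $\lesssim\xi$ of $\mathcal W$.

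Finally, put $D_j=P(B_j'-A_j)P$, $m_j=P\mu_j'$ and $E_j^\circ=w_jP(2B_j'-A_j)P$, with $E_j^\circ=0$ for discarded classes. Then $\|E_j^\circ\|\lesssim1$, so $E^\circ$ is feasible. Expanding (1) gives the exact identity
$$\mathcal W(Q)-\mathcal L_{E^\circ}(Q)=2\sum_jw_j\{D_jQD_j-(m_j^\top Qm_j)\,m_jm_j^\top\}.$$
Since $P\tilde\mu_j=0$, we have $\|m_j\|^4\le\|\mu_j'-\tilde\mu_j\|^2\|\mu_j'\|^2$. By (6), the right side has operator norm $\lesssim\eta^2$. $\square$

**Lemma 5.** *On the event of Lemma 4, the Frobenius distance from $PB_k'P$ to $\mathcal V$ is $\lesssim\eta+\xi^{1/2}$.*

*Proof.* Let $\mathcal D=\mathcal L_{E^\circ-\hat E}$. Comparing $\hat E$ with $E^\circ$ in (3) gives
$$\|\mathcal B+\mathcal D\|_{(r)}\le\|\mathcal B\|_{(r)}+2r\|\mathcal N\|+1/N.$$
Let $\sigma_i$ denote singular values in decreasing order. The inequality of Mirsky (1960) and the bound $\operatorname{rank}\mathcal B\le K$ give
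$$\|\mathcal B+\mathcal D\|_{(r)}\ge\sum_{i\le r}|\sigma_i(\mathcal B)-\sigma_i(\mathcal D)|\ge\|\mathcal B\|_{(r)}+\|\mathcal D\|_{(r)}-2K\|\mathcal D\|.$$
Hence $\|\mathcal D\|_{(r)}\le2K\|\mathcal D\|+2r\|\mathcal N\|+1/N$. Substituting into Lemma 3 yields $\|\mathcal D\|\le CK^4(\|\mathcal N\|+1/N)$. Therefore
$$\delta:=\|\hat{\mathcal T}-\mathcal L_{\hat E}-\mathcal B\|\lesssim\eta^2+\xi.$$

By Weyl's inequality, the $(K+1)$th eigenvalue of $\hat{\mathcal T}-\mathcal L_{\hat E}$ is at most $\delta$. So every unit $Q=PQP$ orthogonal to $\mathcal V$ satisfies
$$\hat w_k\langle\bar T_k,Q\rangle^2\le\langle Q,\mathcal BQ\rangle\le2\delta.$$
Thus $\bar T_k$ is within $(12\delta/\alpha_0)^{1/2}$ of $\mathcal V$. It remains to use $\|\bar T_k-PB_k'P\|_F\lesssim\xi$. $\square$

### A.5 Completion of the Proof

The space $\mathcal H$ is independent of $\mathcal S_3^*$. By Lemma 2, its dimension is at most $K+p\operatorname{rank}(I-P)\lesssim p$. Since $B_k'-PB_k'P\in\mathcal H$, Lemma 5 shows that $B_k'$ is within $\lesssim\eta+\xi^{1/2}$ of $\mathcal H$.

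With high probability, $\mathcal S_3^*$ contains $n\ge\alpha_0N^*/C$ retained observations of class $k$. By (1), the projection of $\check B-B_k'$ on $\mathcal H$ has mean squared norm at most $2\|B_k'\|^2\dim(\mathcal H)/n\lesssim\eta^2$. Similarly, $\mathbb E\|\check\mu-\mu_k'\|^2\lesssim\eta^2$. By (F2), with high probability,
$$\|\check\mu-\mu_k'\|+\|\hat B-\check\mu\check\mu^\top-\Sigma_k'\|_F\lesssim\eta+\xi^{1/2}.$$

This error is small by (5). By Lemma 1(a), $\Sigma_k$, $\Sigma_k'$, their inverses and the two means are bounded by absolute constants. Using $\|U^{-1}-V^{-1}\|_F\le\|U^{-1}\|\|V^{-1}\|\|U-V\|_F$ in (2), we obtain
$$\|\hat\mu_k-\mu_k\|+\|\hat\Sigma_k-\Sigma_k\|_F\lesssim\eta+\xi^{1/2}.$$
Since $\Sigma_k\succeq I/2$, Pinsker's inequality gives the same bound for $\int|\hat\phi_k-\phi_k|$. This quantity does not depend on the coordinates.

Over all targets, the failure probability is $O(K^2N^{-2})\lesssim\eta$. Also $\mathbb E\sum_j|\hat\alpha_j-\alpha_j|\le(K/N^*)^{1/2}$. These bounds prove (4) and the two accompanying statements.

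For the running time, Lemma 2 shows that LMD solves $O(K^3\log N)$ convex problems in total. Each has polynomial dimension, and its radius, Lipschitz constant and inverse accuracy are polynomially bounded. The remaining operations are sums, matrix inversions and eigendecompositions. $\square$

## Appendix B. Proofs of Theorem 2 and Corollary 1

We use Fano's inequality in the following form. Suppose $J\ge16$ parameters satisfy $\mathrm{Ex}_\theta(g)+\mathrm{Ex}_{\theta'}(g)\ge2\Delta$ for every classifier $g$ and every distinct pair $\theta,\theta'$. Suppose also that, under the uniform prior, the mutual information between the parameter and $\hat g$ is at most $\frac14\log J$. Then the largest expected excess risk is at least $\Delta/2$.

The information is bounded by the largest Kullback–Leibler divergence from the data distribution to any fixed reference. In our reference, the features have the standard normal density $\phi$ and are independent of the labels. We also use that this divergence is at most the $\chi^2$ divergence.

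### B.1 Proof of Theorem 2(i)

Let $q=\lfloor p/2\rfloor$, and let $x_{(1)},x_{(2)}$ be two disjoint blocks of $q$ coordinates. For $O\in SO(q)$, put $b_O(x)=q^{-1/2}x_{(1)}^\top Ox_{(2)}$. For $0<\varepsilon\le1/4$, take two equally likely classes with Gaussian densities
$$\phi_\pm=\phi\,e^{\pm\varepsilon b_O}/a_\varepsilon,\qquad a_\varepsilon=(1-\varepsilon^2/q)^{-q/2}\in[1,2].$$

*Packing.* The trace is $\sqrt q$-Lipschitz and has Haar mean zero. Concentration on $SO(q)$ gives $\Pr(\operatorname{tr}O\ge q/2)\le e^{-cq^2}$ (Meckes, 2019, Chapter 5). A maximal family with pairwise $\operatorname{tr}(O^\top O')\le q/2$ therefore has at least $e^{cq^2}$ members.

*Separation.* Take two members $O,O'$, let $X\sim\phi$, and condition on $x_{(2)}=y$. The pair $(b_O,b_{O'})$ is centered Gaussian. Its common variance is $\|y\|^2/q$, and its correlation is $y^\top O^\top O'y/\|y\|^2$.

The correlation is independent of $\|y\|$ and has mean at most $1/2$. It is therefore at most $3/4$ with probability at least $1/7$. The variance is at least $1/2$ with probability bounded away from zero. Hence $\{b_O\ge1,\ b_{O'}\le-1\}$ has probability at least an absolute constant.

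On this set the two Bayes rules disagree. A wrong decision under $O$ costs $\phi\,|\sinh(\varepsilon b_O)|/a_\varepsilon\ge\varepsilon\phi/2$, and likewise under $O'$. So we may take $\Delta=c\varepsilon$.

*Information.* A labeled observation has $\chi^2$ divergence $a_{2\varepsilon}/a_\varepsilon^2-1\le C\varepsilon^2$ from the reference. An unlabeled observation has density $\phi\cosh(\varepsilon b_O)/a_\varepsilon$. Its $\chi^2$ divergence is at most
$$\mathbb E_\phi\{\cosh(\varepsilon b_O)-1\}^2\le(4\varepsilon)^4\,\mathbb E_\phi\cosh^2(b_O/4)\le C\varepsilon^4.$$
The information is thus at most $C(N^*\varepsilon^2+N\varepsilon^4)$. Taking $\varepsilon$ to be a small multiple of $\min\{1,p/\sqrt{N^*},(p^2/N)^{1/4}\}$ proves (i). $\square$

### B.2 Proof of Theorem 2(ii) and (iii)

Let $h_j$ be the orthonormal Hermite polynomials for $N(0,1)$. Let $z_i$ and $\omega_i$ be the nodes and weights of the $t$-point Gauss quadrature. The rule is symmetric, and it satisfies (Szegő, 1975)
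$$|z_i|\le2\sqrt t,\qquad\omega_i^{-1}=\sum_{j<t}h_j(z_i)^2,\qquad\sum_i\omega_ih_j(z_i)=0\quad(1\le j<2t).$$
Since $t$ is even and $h_t''(0)=-t\,h_t(0)$, we have $\sum_{z_i>0}z_i^{-2}=t/2$. Thus $|z_i|\ge(2/t)^{1/2}$. Mehler's formula gives
$$\sum_{j\ge0}2^{-j}h_j(z_i)^2=\tfrac2{\sqrt3}\,e^{z_i^2/3}\le\tfrac2{\sqrt3}\,e^{4t/3}, \tag{10}$$
and therefore $\omega_i\ge8^{-t}$.

Choose nodes $\pm z$, with $z>0$, of largest weight $\omega\ge1/t$. They define classes 1 and 2. Each other node defines two classes, each with half of its weight. All class weights are at least $\alpha_0$. For a unit vector $v$, give a class at node $z_i$ the law
$$N(\varepsilon z_iv,\ I-\varepsilon^2vv^\top).$$
Let $v$ range over $e^{cp}$ unit vectors with pairwise $|v^\top v'|\le1/2$.

*Separation.* Suppose $\varepsilon\le c_1t^{-1/2}$ for a small absolute constant $c_1$. On $\{|v^\top x|\le2\}$, every class density then lies between $0.9\phi$ and $1.1\phi$. The density ratio of class 1 to class 2 is $\exp\{2\varepsilon z\,v^\top x/(1-\varepsilon^2)\}$, and all other classes have weight at most $\omega/2$.

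Hence class 1 is the Bayes decision on $\{1\le v^\top x\le2\}$, and any other decision there costs at least $\omega\varepsilon z\,\phi(x)$. The same holds for class 2 on $\{-2\le v^\top x\le-1\}$. For distinct $v,v'$, the set $\{1\le v^\top x\le2,\ -2\le v'^\top x\le-1\}$ has $\phi$-probability at least an absolute constant. So we may take $\Delta=c\,\varepsilon t^{-3/2}$.

*Information.* Since $\sum_i\omega_iz_i^2=1$, a labeled observation has Kullback–Leibler divergence $-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$ from the reference. By Mehler's formula, a class at node $z_i$ has density $\phi(x)\sum_j\varepsilon^jh_j(z_i)h_j(v^\top x)$. Jensen's inequality and (10) then bound the $\chi^2$ divergence of an unlabeled observation by
$$\sum_{j\ge2t}\varepsilon^{2j}\Big\{\sum_i\omega_ih_j(z_i)\Big\}^2\le(2\varepsilon^2)^{2t}\,\tfrac2{\sqrt3}\,e^{4t/3}\le(3\varepsilon)^{4t}.$$
The information is at most $N^*\varepsilon^2+N(3\varepsilon)^{4t}$. Taking $\varepsilon$ to be a small multiple of $t^{-1/2}\min\{1,(p/N^*)^{1/2},(p/N)^{1/(4t)}\}$ proves (ii).

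In (iii), $\hat g$ is determined by the features and by an index taking at most $e^{cp}$ values. The information is then at most $N(3\varepsilon)^{4t}+cp$. For small enough $c$, the same argument applies without the constraint from $N^*$. $\square$

### B.3 Proof of Corollary 1

By (F1), the supervised estimator has relative operator-norm error $\lesssim(p/N^*)^{1/2}$ in each class, unless this bound is already trivial. Its relative Frobenius error, and hence its risk, is $\lesssim p/\sqrt{N^*}$. Choosing between it and LMD according to $(p,N^*,N)$ gives the upper bound.

The assumption on $N$ says that $(p/N)^{1/(4t)}\ge(p/N^*)^{1/2}$. The larger of the two minima in Theorem 2(i) and (ii) is then at least $R/2$. This gives the lower bound for excess risk, and the plug-in inequality transfers it to $d$. $\square$
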